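# Kernel Ridge Regression via Partitioning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the generalization bounds of Tandon, Si, Ravikumar and Dhillon for Kernel Ridge Regression (KRR) fitted separately on the cells of a partition. On each cell, the error is controlled by one random scalar, which compares the population and empirical covariances. We bound its expectation by cutting the sample into blocks, using only the variance of an average and a union bound. The outcome is a single oracle inequality that covers the cases with and without approximation error. It needs only fourth moments of the eigenfunctions, and its remainder is exponentially small.

## 1 Introduction

KRR on $n$ samples requires solving an $n\times n$ linear system. A cheaper alternative cuts the input space into $m$ cells and fits one estimate per cell. Tandon, Si, Ravikumar and Dhillon [14] analyzed this estimator, $\hat f_C$, without assuming that the kernel or the responses are bounded. Their main result (Theorems 1–3 of [14]) states that, if the regression function $f^*$ belongs to the kernel's Hilbert space $\mathcal H$, then

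$$
\mathbb E\,\mathrm{Err}(\hat f_C)=O\Big(\lambda\|f^*\|_{\mathcal H}^2+\frac{\sigma^2}{n}g(\lambda)S(\lambda)+m\,\tau^{k/2}\Big(\|f^*\|_{\mathcal H}^2+\frac{\sigma^2}{\lambda}\Big)\Big). \tag{1}
$$

Here $\lambda$ is the penalty, $g(\lambda)S(\lambda)$ is the total effective dimension of the cells, $k$ indexes a moment assumption, and $\tau$ is a small quantity that depends on the kernel class. Minimax rates follow. Their Theorem 4 allows $f^*\notin\mathcal H$ and shows that partitioning does not increase the approximation error.

We derive all four theorems from one inequality, Theorem 1 below. The argument has three steps.

1. Given the covariates in a cell, the error is at most $\theta$ times an explicit quantity, where $\theta$ compares the regularized population and empirical covariances. This is essentially the Cauchy–Schwarz inequality.
2. A short block of samples captures half of the regularized covariance with probability at least $15/16$. This is Chebyshev's inequality.
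3. Every block contributes a positive operator, so bad blocks can be discarded. Hence $\theta\le 8$ unless half of the blocks are bad, which is exponentially unlikely.

Two side conditions in [14] have degenerate literal readings under which the statements are false. Section 7.7 identifies them and gives a counterexample. All other cases are proved here, under weaker assumptions and with smaller values of $\tau$.

### 1.1 Related Work

The proof in [14] follows [6, 15]. It splits the error into four terms and bounds bias and variance by separate arguments. It also truncates the spectrum at a level tuned to each kernel class, in order to apply the matrix moment inequality of [3]. We need neither this decomposition nor the truncation, and we use no matrix concentration inequality. Other analyses of partitioned KRR treat Gaussian kernels [8], bounded kernels with a Bernstein noise condition [11], or fixed design [2].

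The simplest analysis of random design ridge regression that we know is by Mourtada and Rosasco [10]. It is adapted to misspecified targets in [4]. It proves separate operator estimates for bias and variance, using exchangeability, the Sherman–Morrison identity and operator convexity. It assumes $K(x,x)\le R^2$ and loses a factor $(1+R^2/(\lambda N))^2$ on $N$ samples. It therefore does not give (1) for unbounded kernels, such as the linear kernel with Gaussian covariates, or for $\lambda\ll 1/n$. Our proof covers both cases, with one scalar estimate in place of the two operator estimates. In its own regime, [10] has better constants and needs no eigenfunction moments.

The individual ideas have precedents. Comparing regularized covariances, and doing so in Hilbert–Schmidt norm, is standard [1, 6]. Amplification over blocks is the median-of-means idea [12], which Hsu and Sabato [7] used to design robust regression estimators. Mendelson [9] proves lower bounds for quadratic processes that hold on most blocks, and Oliveira [13] showed that fourth moments suffice for exponential lower tails. Averaging over a binomial cell count is classical [5]. Our contribution is to combine these ideas into a short proof for the unmodified estimator, in which blocks appear only in the analysis.

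Sections 2 and 3 fix the setting and the estimator. Section 4 states the oracle inequality, and Section 5 recovers the theorems of [14]. The proofs are in the Appendix, with the core argument in Sections 7.1–7.4.

## 2 Preliminaries and Problem Setup

**Reproducing Kernel Hilbert Spaces.** Let $K$ be a measurable kernel on $\mathcal X$ with separable Hilbert space $\mathcal H$. Put $\phi_x=K(x,\cdot)$, so that $f(x)=\langle f,\phi_x\rangle$ for $f\in\mathcal H$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

**Regression and Generalization Error.** We observe $n\ge2$ independent copies of $(x,y)$, where
$$y=f^*(x)+\eta,\qquad f^*\in L_2,\qquad \mathbb E[\eta\mid x]=0,\qquad \mathbb E[\eta^2\mid x]\le\sigma^2 .$$
The error of an estimate is $\mathrm{Err}(\hat f)=\|\hat f-f^*\|_{L_2}^2$. As is implicit in [14], the covariance $\Sigma=\mathbb E[\phi_x\otimes\phi_x]$ has finite trace; otherwise the effective dimension is infinite. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$.

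**Partition-specific notation.** Fix a partition $C_1,\dots,C_m$ of $\mathcal X$ with masses $p_i>0$. Write
$$\|h\|_i^2=\mathbb E[h(x)^2\mathbf 1(x\in C_i)],\qquad \Sigma_i=\mathbb E[(\phi_x\otimes\phi_x)\mathbf 1(x\in C_i)].$$
Let $(\lambda_j^i,v_j^i)$ be the eigenpairs of $\Sigma_i$, with the $v_j^i$ orthonormal in $\mathcal H$. Then $\|v_j^i\|_i^2=\lambda_j^i$. If $\Sigma_i=0$, every function in $\mathcal H$ vanishes almost everywhere on $C_i$. Such cells carry no estimation error, and we skip them.

The effective dimensions, and the goodness measure of [14], are
$$S(\nu)=\sum_j\frac{\lambda_j}{\lambda_j+\nu},\qquad S_i(\nu)=\sum_j\frac{\lambda_j^i}{\lambda_j^i+\nu},\qquad s_i=S_i(\lambda p_i),\qquad g(\lambda)=\frac{\sum_i s_i}{S(\lambda)}.$$

## 3 The DC-estimator: $\hat f_C$

Let $n_i$ be the number of samples in $C_i$. For $\lambda>0$, set
$$\hat f_i=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1{n_i}\sum_{j:\,x_j\in C_i}(y_j-f(x_j))^2+\lambda\|f\|_{\mathcal H}^2,$$
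with $\hat f_i=0$ if $n_i=0$. The divide-and-conquer estimator $\hat f_C$ equals $\hat f_i$ on $C_i$. Thus
$$\mathrm{Err}(\hat f_C)=\sum_i\|\hat f_i-f^*\|_i^2 .$$

## 4 Generalization Error of $\hat f_C$

Fix a cell $C_i$ and condition on which samples fall in it. Relabel their covariates $x_1,\dots,x_N$, where $N=n_i$. They are independent draws from $P_i$, the law of $x$ given $x\in C_i$. For $N\ge1$, put
$$\Gamma=\Sigma_i/p_i,\qquad \hat\Gamma=\frac1N\sum_{j=1}^N\phi_{x_j}\otimes\phi_{x_j},\qquad T=\Gamma+\lambda I,\qquad \hat T=\hat\Gamma+\lambda I .$$
Then $s_i=\mathrm{Tr}(\Gamma T^{-1})$, and $\|u\|_i^2=p_i\langle u,\Gamma u\rangle$ for $u\in\mathcal H$.

**Definition 1.** The *distortion* $\theta$ is the least number such that $T\preceq\theta\hat T$.

**Lemma 1 (Error Decomposition).** *For every $f\in\mathcal H$, with $\delta_j=f^*(x_j)-f(x_j)$,*
$$\mathbb E\big[\|\hat f_i-f\|_i^2\,\big|\,x_1,\dots,x_N\big]\le p_i\,\theta\,\Big(\frac1N\sum_{j}\delta_j^2+\lambda\|f\|_{\mathcal H}^2+\frac{\sigma^2s_i}{N}\Big).$$

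### 4.1 Assumptions

**Assumption 1 (Eigenfunction moments).** For all $i$ and $j$, $\ \mathbb E[v_j^i(x)^4\mathbf 1(x\in C_i)]\le a\,(\lambda_j^i)^2$.

For $\lambda_j^i>0$, let $Z=v_j^i(x)^2\mathbf 1(x\in C_i)/\lambda_j^i$. Our assumption reads $\mathbb EZ^2\le a$. Assumption 1 of [14] is $\mathbb EZ^{2k}\le a_1^k$ for some $k\ge2$, which implies ours with $a=a_1$.

Since $1=(\mathbb EZ)^2\le p_i\,\mathbb EZ^2$, either assumption forces
$$p_i\ge 1/a. \tag{2}$$
We keep $a$ explicit in Lemma 2 and in (3) below, so that it may grow with $m$ there.

**Assumption 2 (Goodness of Partition).** $g(\lambda)=O(1)$.

This is Assumption 3 of [14], and it serves only to turn bounds into rates. Their Assumption 2, on fourth moments of the approximation residual, is not needed.

### 4.2 Covariance Control

Call a block of $\ell$ points *good* if the average of $\phi_x\otimes\phi_x+\lambda I$ over the block is $\succeq T/2$, and *bad* otherwise. Call $\ell\ge1$ a *block length* for $C_i$ if $\ell$ independent draws from $P_i$ form a bad block with probability at most $1/16$.

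**Lemma 2 (One Block).** *Under Assumption 1, $\lceil 64\,a\,p_is_i^2\rceil$ is a block length for $C_i$.*

**Lemma 3 (Many Blocks).** *Let $\ell$ be a block length for $C_i$, and let $\rho=\|\Gamma\|/\lambda$. For every $N\ge1$ and $j\le N$,*
$$\mathbb E[\theta\mid x_j]\le 8+2\rho\,2^{-N/\ell}.$$

Conditioning on $x_j$ separates $\theta$ from $\delta_j^2$ in Lemma 1. This is why no higher moment of the residual is required.

### 4.3 Bound on the Error in a Cell

**Theorem 1 (Oracle Inequality).** *Let $\ell_i$ be a block length for $C_i$, and put*
$$\varepsilon_i=\frac{\|\Sigma_i\|}{\lambda p_i}\exp\Big(-\frac{np_i}{2\ell_i}\Big).$$
*Then, for every $f\in\mathcal H$,*
$$\mathbb E\|\hat f_i-f\|_i^2\le(16+8\varepsilon_i)\Big(\|f^*-f\|_i^2+\lambda p_i\|f\|_{\mathcal H}^2+\frac{\sigma^2s_i}{n}\Big).$$

## 5 Bounds under Specific Cases

Assumption 1 holds throughout this section, and $k\ge2$ is an arbitrary constant. Implied constants may depend on $a$, $k$, $\|\Sigma\|$ and the constants in the hypotheses, but not on $n$, $m$, $\lambda$ or the rank $r$. In the three rates of Section 5.1 they may also depend on $\sigma$ and $\|f^*\|_{\mathcal H}$.

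### 5.1 $f^*\in\mathcal H$: Zero approximation error

Let $t_i=a(1+64s_i^2)/n$, and take $\ell_i$ from Lemma 2. By (2), both $\ell_i/(np_i)$ and $s_i/(np_i)$ are at most $t_i$. Summing Theorem 1 with $f=f^*$ over the cells gives
$$
\mathbb E\,\mathrm{Err}(\hat f_C)\le16\Big(\lambda\|f^*\|_{\mathcal H}^2+\frac{\sigma^2}{n}g(\lambda)S(\lambda)\Big)+8\sum_{i}\|\Sigma_i\|\,e^{-1/(2t_i)}\Big(\|f^*\|_{\mathcal H}^2+t_i\frac{\sigma^2}{\lambda}\Big). \tag{3}
$$
It remains to estimate $s_i$ for each kernel class.

**Theorem 2 (Finite Rank Kernels).** *If $K$ has rank $r$, then (1) holds with $\tau=r^2/n$. If moreover $\lambda=r/n$, Assumption 2 holds and $m\tau^{k/2}=O(n^{-2})$, then $\mathbb E\,\mathrm{Err}(\hat f_C)=O(r/n)$.*

**Theorem 3 (Polynomial eigenvalue decay).** *Suppose $\lambda_j\le cj^{-v}$ with $v>1$, and $\lambda p_i\ge n^{-\alpha}$ for all $i$, with $\alpha>0$. Then (1) holds with $\tau=n^{2\alpha/v-1}$. If moreover $\lambda=n^{-v/(v+1)}$, Assumption 2 holds and $m\tau^{k/2}=O(n^{-2v/(v+1)})$, then $\mathbb E\,\mathrm{Err}(\hat f_C)=O(n^{-v/(v+1)})$.*

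**Theorem 4 (Exponential eigenvalue decay).** *If $\lambda_j\le c_1e^{-c_2j^2}$, then (1) holds with $\tau=(\log n)/n$. If moreover $\lambda=1/n$, Assumption 2 holds and $m\tau^{k/2}=O(n^{-2})$, then $\mathbb E\,\mathrm{Err}(\hat f_C)=O(\sqrt{\log n}/n)$.*

Theorems 1–3 of [14] are these statements with $\tau$ replaced, both in (1) and in the condition on $m$, by the larger values
$$\frac{r^2\log r}{n},\qquad n^{2(\alpha+1)/v-1}\log n,\qquad \frac{\log n\,\log\log n}{n}.$$
In the polynomial case they also require $v>2$ and $\alpha<v/2-1$.

### 5.2 $f^*\notin\mathcal H$: With approximation error

Fix $0<\bar\lambda\le\lambda$. Define the global and local population fits
$$F=\operatorname*{arg\,min}_{f\in\mathcal H}\ \|f^*-f\|_{L_2}^2+\bar\lambda\|f\|_{\mathcal H}^2,\qquad f_{i,\nu}=\operatorname*{arg\,min}_{f\in\mathcal H}\ \|f^*-f\|_i^2+\nu p_i\|f\|_{\mathcal H}^2 .$$
At $\nu=0$ we mean the minimizer of least norm, when a minimizer exists. Let $\mathrm{Approx}=\|f^*-F\|_{L_2}^2$.

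Given penalties $\bar\lambda_i$, the estimation error of [14] is
$$\mathcal E_C=\sum_i\Big(\|f_{i,\bar\lambda_i}-f_{i,\lambda}\|_i^2+\mathbb E\|\hat f_i-f_{i,\lambda}\|_i^2\Big).$$
The first summand is their regularization error. The second is exactly the sum of their bias and expected variance. The triangle inequality gives
$$\mathbb E\,\mathrm{Err}(\hat f_C)\le2\sum_i\|f^*-f_{i,\bar\lambda_i}\|_i^2+4\,\mathcal E_C .$$

Their Theorem 4 has the standing hypothesis $CE_i=\widetilde O(n^{-1/2})$, where $CE_i=(\mathbb E\|W_i\|^k)^{1/k}$ and
$$W_i=(\Sigma_i+\lambda p_iI)^{-1/2}\Big(\frac1n\sum_{j:\,x_j\in C_i}\phi_{x_j}\otimes\phi_{x_j}-\Sigma_i\Big)(\Sigma_i+\lambda p_iI)^{-1/2}.$$
Of their restrictions on $m$ and $p_i$, we keep only the consequence that $1/\lambda$ is polynomially bounded (see Section 7.7).

**Theorem 5.** *There exist $\bar\lambda_1,\dots,\bar\lambda_m\in[0,\bar\lambda]$ with the following properties.*

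*(a) For every $i$,*
$$\|f^*-f_{i,\bar\lambda_i}\|_i\le\|f^*-F\|_i,\qquad \|f_{i,\bar\lambda_i}\|_{\mathcal H}^2\le\|F\|_{\mathcal H}^2+\frac{\|f^*-F\|_i^2}{\bar\lambda p_i}.$$
*In particular, $\sum_i\|f^*-f_{i,\bar\lambda_i}\|_i^2\le\mathrm{Approx}$.*

*(b) For any choice of block lengths,*
$$\mathcal E_C\le\big(20+8\max_i\varepsilon_i\big)\Big(\mathrm{Approx}+\lambda\|F\|_{\mathcal H}^2+\frac{\sigma^2}{n}g(\lambda)S(\lambda)\Big).$$

*(c) Suppose that $\mathrm{Approx}=O(\bar\lambda\|F\|_{\mathcal H}^2)$, Assumption 2 holds, $\max_iCE_i=\widetilde O(n^{-1/2})$ and $1/\lambda\le n^{O(1)}$. Then*
$$\mathcal E_C=O\Big(\lambda\|F\|_{\mathcal H}^2+\frac{\sigma^2S(\lambda)}{n}\Big).$$

## 6 Conclusion

The guarantees of [14] require only a lower bound on the empirical covariance of each cell. A lower bound survives the addition of positive terms, so a constant-probability estimate for one block becomes an exponentially reliable estimate for the whole cell. This replaces the high moments, the spectral truncation and the matrix inequality of the original proof.

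## References

[1] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7(3):331–368, 2007.

[2] L. Carratino, S. Vigogna, D. Calandriello and L. Rosasco. ParK: Sound and efficient kernel ridge regression by feature space partitions. arXiv:2106.12231, 2021.

[3] R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1(1), 2012.

[4] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

[5] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[6] D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 14(3):569–600, 2014.

[7] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

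[8] M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. *JMLR*, 17(194):1–44, 2016.

[9] S. Mendelson. Extending the scope of the small-ball method. arXiv:1709.00843, 2017.

[10] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[11] N. Mücke. Reducing training time by efficient localized kernel regression. *AISTATS*, 2019.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166:1175–1194, 2016.

[14] R. Tandon, S. Si, P. Ravikumar and I. Dhillon. Kernel ridge regression via partitioning. arXiv:1608.01976, 2016.

[15] Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *JMLR*, 16, 2015.

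## 7 Appendix

### 7.1 Proof of Lemma 1

The normal equation $\hat T\hat f_i=\frac1N\sum_jy_j\phi_{x_j}$ gives $\hat f_i-f=h+\zeta$, where
$$\hat Th=\frac1N\sum_j\delta_j\phi_{x_j}-\lambda f,\qquad \hat T\zeta=\frac1N\sum_j\eta_j\phi_{x_j}.$$
Given the covariates, $h$ is fixed and $\zeta$ is centered. The quantity to be bounded is therefore $p_i\big(\langle h,\Gamma h\rangle+\mathbb E\langle\zeta,\Gamma\zeta\rangle\big)$.

Since $\langle h,\hat Th\rangle=\frac1N\sum_jh(x_j)^2+\lambda\|h\|_{\mathcal H}^2$, Cauchy–Schwarz gives
$$\langle h,\hat Th\rangle=\frac1N\sum_j\delta_jh(x_j)-\lambda\langle f,h\rangle\le\Big(\frac1N\sum_j\delta_j^2+\lambda\|f\|_{\mathcal H}^2\Big)^{1/2}\langle h,\hat Th\rangle^{1/2}.$$
As $\Gamma\preceq\theta\hat T$, it follows that $\langle h,\Gamma h\rangle\le\theta\big(\frac1N\sum_j\delta_j^2+\lambda\|f\|_{\mathcal H}^2\big)$.

The $\eta_j$ are conditionally independent, and $\hat T^{-1}\hat\Gamma\hat T^{-1}\preceq\hat T^{-1}\preceq\theta T^{-1}$. Hence
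$$\mathbb E\langle\zeta,\Gamma\zeta\rangle\le\frac{\sigma^2}{N}\mathrm{Tr}\big(\Gamma\hat T^{-1}\hat\Gamma\hat T^{-1}\big)\le\frac{\theta\sigma^2s_i}{N}.\qquad\blacksquare$$

### 7.2 Proof of Lemma 2

Let $\psi=T^{-1/2}\phi_x$ with $x\sim P_i$, so that
$$\|\psi\|_{\mathcal H}^2=\sum_j\frac{v_j^i(x)^2}{\lambda_j^i/p_i+\lambda}.$$
By Assumption 1, $(v_j^i)^2$ has $L_2(P_i)$ norm at most $\sqrt{ap_i}\,\lambda_j^i/p_i$. The triangle inequality in $L_2(P_i)$ gives $\mathbb E\|\psi\|_{\mathcal H}^4\le ap_is_i^2$.

For a block of $\ell$ independent points, let $\Delta_\ell$ be the block average of $\psi\otimes\psi-\mathbb E[\psi\otimes\psi]$. The block average of $\phi_x\otimes\phi_x+\lambda I$ equals $T^{1/2}(I+\Delta_\ell)T^{1/2}$. So the block is good whenever $\|\Delta_\ell\|\le1/2$.

The Hilbert–Schmidt norm of $\psi\otimes\psi$ is $\|\psi\|_{\mathcal H}^2$, and variances of independent terms add. For $\ell=\lceil64ap_is_i^2\rceil$ we get
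$$\mathbb P\big(\|\Delta_\ell\|>\tfrac12\big)\le4\,\mathbb E\|\Delta_\ell\|_{\mathrm{HS}}^2\le\frac{4\,\mathbb E\|\psi\|_{\mathcal H}^4}{\ell}\le\frac1{16}.\qquad\blacksquare$$

### 7.3 Proof of Lemma 3

Since $\hat T\succeq\lambda I$, we always have $\theta\le1+\rho$. It thus suffices to show that $\mathbb P(\theta>8\mid x_j)\le2^{1-N/\ell}$.

Form $b=\lfloor(N-1)/\ell\rfloor$ disjoint blocks of length $\ell$ from the points other than $x_j$. Then $N\le(b+1)\ell$, and the claim is trivial if $b=0$.

Let $b\ge1$. The blocks are independent of each other and of $x_j$. By a union bound over sets of blocks, the probability that at least $b/2$ of them are bad is at most
$$2^b\,16^{-b/2}=2^{-b}\le2^{1-N/\ell}.$$
Outside this event, keep only the good blocks in the sum $\hat T=\frac1N\sum_{q}(\phi_{x_q}\otimes\phi_{x_q}+\lambda I)$. This gives
$$\hat T\succeq\frac{\ell}{N}\cdot\frac b2\cdot\frac T2\succeq\frac{b}{4(b+1)}\,T\succeq\frac T8.\qquad\blacksquare$$

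### 7.4 Proof of Theorem 1

Let $J=\|f^*-f\|_i^2+\lambda p_i\|f\|_{\mathcal H}^2$ and $z=2^{-1/\ell_i}$. We have $\mathbb E[\theta\delta_j^2]=\mathbb E\big[\mathbb E[\theta\mid x_j]\,\delta_j^2\big]$ and $p_i\mathbb E\delta_j^2=\|f^*-f\|_i^2$. For $N\ge1$, Lemmas 1 and 3 therefore give
$$\mathbb E\big[\|\hat f_i-f\|_i^2\,\big|\,N\big]\le(8+2\rho z^N)\Big(J+\frac{2p_i\sigma^2s_i}{N+1}\Big).$$
This also holds for $N=0$, where the left side is $\|f\|_i^2\le\rho J$.

Since $N$ is binomial with parameters $n$ and $p_i$, for $0<u\le1$ we have
$$\mathbb E\,u^N\le e^{-np_i(1-u)},\qquad \mathbb E\frac{u^N}{N+1}=\frac1u\int_0^u\mathbb E\,w^N\,dw\le\frac{e^{-np_i(1-u)}}{np_iu}.$$
Apply these at $u=1$ and at $u=z$, noting that $\frac12\le z\le1-\frac1{2\ell_i}$. The result is
$$\mathbb E\|\hat f_i-f\|_i^2\le8\Big(J+\frac{2\sigma^2s_i}{n}\Big)+2\varepsilon_i\Big(J+\frac{4\sigma^2s_i}{n}\Big)\le(16+8\varepsilon_i)\Big(J+\frac{\sigma^2s_i}{n}\Big).\qquad\blacksquare$$

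### 7.5 Proof of Theorems 2, 3 and 4

For $t>0$ and $k\ge2$,
$$\max(1,t)\,e^{-1/(2t)}\le(kt)^{k/2}.$$
This is clear for $t\ge1$, and follows from $e^{1/(kt)}\ge1/(kt)$ for $t\le1$. Hence (3) implies (1) whenever $\max_i(1+s_i^2)/n=O(\tau)$.

Since $\Sigma_i\preceq\Sigma$, we have $\lambda_j^i\le\lambda_j$ with both sequences in decreasing order, and so $s_i\le S(\lambda p_i)$. Also $S(\nu)\le d+\nu^{-1}\sum_{j>d}\lambda_j$ for every integer $d\ge0$. This settles the three cases:

- **Finite rank.** Here $s_i\le r$.
- **Polynomial decay.** Taking $d=\lceil\nu^{-1/v}\rceil$ gives $S(\nu)=O(\nu^{-1/v})$ for $\nu\le1$. So $s_i\le S(n^{-\alpha})=O(n^{\alpha/v})$.
- **Exponential decay.** Taking $d=\lceil\sqrt{\log(1/\nu)/c_2}\rceil$ gives $S(\nu)=O(\sqrt{\log(e/\nu)})$ for $\nu\le1$. By (2), $s_i=O(\sqrt{\log n})$ provided that $\lambda\ge\mu:=n^{-k/2}$.

The three rates follow by substituting the stated $\lambda$, and these bounds on $S(\lambda)$, into (1).

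It remains to treat $\lambda<\mu$ in Theorem 4. Let $\theta'$, $s_i'$, $\varepsilon_i'$ be the quantities defined with penalty $\mu$. Then $s_i'=O(\sqrt{\log n})$, and $\varepsilon_i'=O(1)$ by Lemma 2 and (2). The proof of Lemma 1 uses $T$ only through $\Gamma\preceq T\preceq\theta\hat T$ and $s_i=\mathrm{Tr}(\Gamma T^{-1})$. Because $\Gamma+\mu I\preceq(\mu/\lambda)\theta'\hat T$, that lemma holds with $(\mu/\lambda)\theta'$ and $s_i'$ in place of $\theta$ and $s_i$. The computation of Section 7.4 then gives
$$\mathbb E\|\hat f_i-f^*\|_i^2\le\frac\mu\lambda(16+8\varepsilon_i')\Big(\lambda p_i\|f^*\|_{\mathcal H}^2+\frac{\sigma^2s_i'}{n}\Big)=O\Big(n^{-k/2}\Big(\|f^*\|_{\mathcal H}^2+\frac{\sigma^2}{\lambda}\Big)\Big).$$
Summing over $i$ yields (1). $\blacksquare$

### 7.6 Proof of Theorem 5

By optimality of $f_{i,\nu}$,
$$\|f^*-f_{i,\nu}\|_i^2+\nu p_i\|f_{i,\nu}\|_{\mathcal H}^2\le\|f^*-F\|_i^2+\nu p_i\|F\|_{\mathcal H}^2. \tag{4}$$

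**Part (a).** As in [14], we compare the norms of the local and global fits. With $\beta_j=\mathbb E[f^*(x)v_j^i(x)\mathbf 1(x\in C_i)]$, the normal equation gives
$$f_{i,\nu}=\sum_{j:\,\lambda_j^i>0}\frac{\beta_j}{\lambda_j^i+\nu p_i}\,v_j^i\qquad(\nu>0).$$
The norm of this function is continuous and nonincreasing in $\nu$. There are three cases.

- If $\|f_{i,\bar\lambda}\|_{\mathcal H}\ge\|F\|_{\mathcal H}$, take $\bar\lambda_i=\bar\lambda$.
- Otherwise, if the norm equals $\|F\|_{\mathcal H}$ at some $\nu\in(0,\bar\lambda)$, take $\bar\lambda_i=\nu$.
- Otherwise the norm stays below $\|F\|_{\mathcal H}$. By monotone convergence, the series at $\nu=0$ defines an element of norm at most $\|F\|_{\mathcal H}$. It is the least-norm solution of the normal equation, so it is $f_{i,0}$. Take $\bar\lambda_i=0$.

In each case (4) gives the first inequality. The second follows from (4) in the first case and is immediate in the other two.

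**Part (b).** Let $J_i=\|f^*-F\|_i^2+\lambda p_i\|F\|_{\mathcal H}^2$. By part (a) and (4), both $f_{i,\bar\lambda_i}$ and $f_{i,\lambda}$ are within $\sqrt{J_i}$ of $f^*$ in $\|\cdot\|_i$. Hence $\|f_{i,\bar\lambda_i}-f_{i,\lambda}\|_i^2\le4J_i$. Theorem 1 with $f=f_{i,\lambda}$, together with (4), gives
$$\mathbb E\|\hat f_i-f_{i,\lambda}\|_i^2\le(16+8\varepsilon_i)\Big(J_i+\frac{\sigma^2s_i}{n}\Big).$$
Add the two bounds and sum over $i$.

**Part (c).** By (b) and $\bar\lambda\le\lambda$, it suffices to find block lengths for which $\varepsilon_i=O(1)$. We obtain them from the hypothesis on $CE_i$.

In the notation of Section 7.2, the $N$ points of the cell satisfy
$$N\Delta_N=np_i\big(W_i-\mathbb E[W_i\mid N]\big),$$
where both sides are zero if $N=0$. Given $N\ge\ell$, the partial sum $\ell\Delta_\ell$ is the conditional expectation of $N\Delta_N$ given the first $\ell$ points. Jensen's inequality, used twice, gives
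$$\mathbb P(N\ge\ell)\,\ell\,\mathbb E\|\Delta_\ell\|\le\mathbb E\|N\Delta_N\|\le2np_i\,CE_i .$$

Take $\ell=\lceil n^{2/3}\rceil$. By (2) and Chebyshev's inequality, $\mathbb P(N\ge\ell)\to1$, so $\mathbb E\|\Delta_\ell\|=\widetilde O(n^{-1/6})$. By Markov's inequality, $\ell$ is a block length for all large $n$. For this choice,
$$\varepsilon_i\le\frac{a\|\Sigma\|}{\lambda}\exp\Big(-\frac{n^{1/3}}{4a}\Big)\to0.\qquad\blacksquare$$

### 7.7 Two Side Conditions in [14]

First, the factor $\log r$ in Theorem 1 of [14] must be read as $\max(1,\log r)$, so that the remainder does not vanish at $r=1$.

Second, their Theorem 4 is printed with the restrictions
$$m=O\Big(\max\Big(\lambda n^{\frac{k-2}{2}},\ \frac{n^{\frac{k-2}{2}}}{\|F\|_{\mathcal H}^2}\Big)\Big),\qquad p_i=\Omega\Big(\min\Big(\frac{m^2}{\lambda^2n^{k-2}},\ \frac{\mathrm{Approx}}{n^{k/2}\bar\lambda}\Big)\Big).$$
If either restriction holds through its first entry, then $1/\lambda=O(n^{(k-2)/2})$ and Theorem 5(c) applies. The second entries alone place no lower bound on $\lambda$, and without such a bound the conclusion is false.

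One example shows both points. Take
$$m=1,\qquad K(x,x')=xx',\qquad \mathbb P(x=2^{-j^2})=2^{-j}\ \ (j\ge1),\qquad \lambda=\bar\lambda=4^{-n^2},$$
and let $y=x+\eta$, with $\eta$ an independent uniform sign. All variables are bounded, $g=1$, $CE_1=O(n^{-1/2})$, $\|F\|_{\mathcal H}\to1$ and $\mathrm{Approx}=O(\lambda^2)$. So the assumptions of [14] hold, and both restrictions hold through their second entries.

With probability $2^{-n^2}$, all covariates equal $\sqrt\lambda$. The fitted slope then has conditional variance $1/(4n\lambda)$. Thus $\mathbb E\,\mathrm{Err}(\hat f_C)$ and $\mathcal E_C$ are both at least $\mathbb E[x^2]\,2^{n^2}/(4n)$, whereas the literal readings would bound them by $O(1/n)$.
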